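# Transfer Learning That Is Never Worse Than Either Dataset Alone: An Algorithm and a Sharp Threshold for Linear Regression with New Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When new inputs become available to a regression model, one can keep the historical model or refit on the new data alone. The data-pooling estimator of Silvestrin et al. is guaranteed to match the second option. We ask whether any estimator can be guaranteed to match both, at every parameter value. In the Gaussian linear model, the answer depends on the historical dataset not being *too large*. We determine the logarithm of the critical size to second order, for every split of the $d$ inputs into old and new ones. With $n$ new samples and a bounded number of new inputs, the critical size is

$$n\,(1-d/n)^{-n/4}\exp\Big(\tfrac12\sqrt{d\log d}+o(\sqrt d)\Big).$$

Below it, an explicit estimator with no tuning parameters has both guarantees. Above it, no estimator does. Data-pooling itself loses the guarantee by a size of order $n\sqrt d$. We also find the threshold when a constant factor in the error is tolerated.

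## 1 Introduction

Consider a plant that has predicted the wear of a machine from the same sensors for years, and now installs a few more. It has a long historical (source) dataset without the new inputs and a short new (target) dataset with all of them. Silvestrin et al. (2022) call this *incremental input transfer learning*. They prove that weighted least squares on both datasets, with ideal weights, is never worse than least squares on the target data.

The plant, however, already has a model. If the new sensors carry little signal, fitting their coefficients from a few samples makes the predictions worse. An update should therefore also be compared with the model it replaces. We call an estimator *safe* if it is never worse than either baseline, and we ask when a safe estimator exists.

Our contributions are the following:

- We show that for all dimensions and target sizes, safety is impossible once the source dataset exceeds an explicit size.
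- We give a gated version of data-pooling that stays safe for source datasets exponentially large in the dimension. It needs no knowledge of the noise level or the input covariances.
- We prove a matching impossibility result for all estimators, which determines the first two terms of the exponent.

## 2 Related Work

**Transfer learning:** The transfer gain is due to Obst et al. (2021). Chen et al. (2015) show that a biased second dataset makes target-only least squares inadmissible, given five coefficients and ten error degrees of freedom. Like the theorem of Silvestrin et al., this protects one baseline. Zhang et al. (2022) compare with both baselines, but in worst-case risk and with a known bound on the difference between the tasks. For distinct feature sets, Kwon and Ham (2026) choose between a transferred predictor and its correction, with a bound that has unspecified constants and an additive $n^{-1/2}$. We require both inequalities at every parameter value, with no remainder.

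**Combining two samples:** The estimator of Graybill and Deal (1959) for a common normal mean beats both sample means once each sample has eleven observations (Khatri and Shah, 1974). There both baselines are unbiased, and more data never destroys the guarantee. Our treatment of the old coefficients is a version of their argument.

**Doing well at a point:** The closest ideas come from Bickel (1983), Donoho and Johnstone (1994) and Brown and Low (1996). For a scalar normal mean, risk $\epsilon$ at the origin costs a worst-case risk of about $2\log(1/\epsilon)$. Armstrong et al. (2023) compute related optimal trade-offs for a scalar estimand with known covariance. The scalar law predicts our leading term when there is one new input and $n\gg d$. Our theorem also covers any number of new inputs, $n$ proportional to $d$, and unknown variances, and it gives the second-order term.

**Regression with random inputs:** Our gate ends in the shrinkage rule of Baranchik (1973). Following a preliminary test by shrinkage goes back to Sclove et al. (1972). Our lower bound adapts a covariance prior of Kiefer and Schwartz (1965).

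## 3 Defining the model and the two baselines

There are $p\ge1$ old inputs, $k\ge1$ new inputs, and $d=p+k$. Samples are independent and follow

$$Y=X'a+X''b+w,\qquad X'\sim\mathcal N(0,\Sigma),\quad X''\sim\mathcal N(0,\Omega),\quad w\sim\mathcal N(0,\sigma^2),$$

with $X'$, $X''$ and $w$ independent. The vector $\theta=(a,b)$, the variance $\sigma^2>0$ and the positive definite matrices $\Sigma,\Omega$ are unknown. The source dataset has $m$ samples of $(X',Y)$. The target dataset $(X_T',X_T'',Y_T)$ has $n$ complete samples, and $m\ge n\ge d+2$. For $\Omega=I$ this is the model of Silvestrin et al. with a Gaussian design.

Write $\|x\|_\Omega^2=x^\top\Omega x$. The generalization error of an estimator $\hat\theta=(\hat a,\hat b)$, in excess of $\sigma^2$, is

$$R(\hat\theta)=\mathbb E\|\hat a-a\|_\Sigma^2+\mathbb E\|\hat b-b\|_\Omega^2 .$$

We measure the strength of the new inputs by $s=\|b\|_\Omega^2/\sigma^2$. The source labels then have noise variance $\sigma^2(1+s)$.

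**Basic estimator:** This is least squares $\hat\theta_T$ on the target data. By the inverse Wishart mean,

$$R(\hat\theta_T)=\sigma^2s_*,\qquad s_*=\frac d{n-d-1}.$$

**Historical estimator:** This is $\hat\theta_S=(\hat a_S,0)$, where $\hat a_S$ is least squares on the source data. Likewise,

$$R(\hat\theta_S)=\sigma^2\Big(s+\frac{(1+s)p}{m-p-1}\Big).$$

An estimator is **safe** if both transfer gains, $R(\hat\theta_T)-R(\hat\theta)$ and $R(\hat\theta_S)-R(\hat\theta)$, are non-negative for all parameter values. Averaging over the test input is necessary here. Matching $\hat\theta_S$ at every input $(0,x'')$ when $b=0$ would force $\hat b=0$ almost everywhere.

**Conventions:** Asymptotic statements refer to $d\to\infty$ with $d\le(1-c_0)n$ for a fixed $c_0>0$, and are uniform in everything else. We put $\delta=d/n$ and $g=m/n$, so that $s_*\asymp\delta$. The letters $c,C$ denote positive constants that do not depend on the sizes or the parameters.

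## 4 Gated data-pooling estimator

We first show that data-pooling handles the old coefficients well and the new ones too eagerly. We then construct a gate for the new coefficients and assemble the algorithm.

### 4.1 The limit of plain data-pooling

Data-pooling minimizes a weighted sum of the source and target squared errors, with the missing inputs set to zero. The weights are the inverse noise variances, or the inverses of their usual unbiased estimates $\hat\sigma_S^2$ and $\hat\sigma^2$. Our inputs have mean zero, so we omit its centering step.

**Proposition 4.1.** *With either choice of weights, data-pooling is not safe if $m>p+1+n\sqrt{p/k}$.*

For example, Silvestrin et al. use $p=3$, $k=5$, $n=38$ and $m=114$ in their experiments, while this bound is about 33.

**Proposition 4.2.** *For large $d$, the old coefficients $\hat a$ of data-pooling with estimated weights satisfy*

$$\frac{\mathbb E\|\hat a-a\|^2_\Sigma}{\sigma^2}\le\min\Big\{\frac{(1+s)p}{m-p-1}-\frac{c}{ng^2},\ \ \frac p{n-d-1}-\frac p{4n(1+s)}\Big\}.$$

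The saving $c/(ng^2)$ has to pay for all the harm done by trying out the new inputs. This and all later statements are proved in the appendix.

### 4.2 The gate

Consider the reduced problem $y=Xb+w$, where the $N\times k$ matrix $X$ and the vector $w$ have independent standard normal entries, $N\ge k+2$, and $s=\|b\|^2$. Let $\tilde b$ be least squares and define

$$B=\frac{\|X\tilde b\|^2}{\|y\|^2},\qquad F=\frac B{1-B},\qquad \hat s=\frac{(N-k)F-k}N .$$

The law of $B$ is a classical mixture. Let $W\sim\chi^2_N$ and $J\mid W\sim\mathrm{Poisson}(sW/2)$. Given $J=j$, $B$ is distributed as $B_j\sim\mathrm{Beta}(k/2+j,(N-k)/2)$. Put

$$\beta_j=\mathbb EB_j=\frac{k+2j}{N+2j},\quad u_j=\frac{2j}{N+2j-2},\quad \kappa=\frac{k-1}{N-k-1},\quad \lambda_j=\frac{(1+\kappa)(N+2j)}{N+2j-2}.$$

**Proposition 4.3.** *If $\sup_j\mathbb E\phi(B_j)^2<\infty$, then*

$$\mathbb E\|\phi(B)\tilde b-b\|^2=s+(1+s)\,\mathbb E\,\ell_J(B),\qquad \ell_j(B)=\phi(B)^2(\lambda_jB-\kappa u_j)-2u_j\phi(B).\tag{1}$$

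Since $s$ is the error of ignoring the new inputs, we want $\mathbb E\ell_j(B_j)\le0$ for all $j\ge1$ and a tiny value for $j=0$. Define

$$f_N(s)=\frac{k+Ns}{N-k},\qquad \tau_N(s)^2=\frac2N(1+s)\big(s+f_N(s)\big),$$

$$\Lambda_N(s)=\frac N2\log(1+s)-\frac k2\log\Big(1+\frac{Ns}k\Big).$$

Here $\tau_N$ approximates the standard deviation of $\hat s$, and $\Lambda_N$ is its tail exponent when $b=0$. Given a *level* $s_0$, set

$$z_d=\sqrt{\log d}-(\log d)^{-1/4},\qquad s_2=s_0+z_d\tau_N(s_0),\qquad s_1=s_2-d^{1/4}/n .$$

With $\kappa'=(k-4)_+/(N-k+2)$, the **gated estimator** is $\phi\tilde b$, where

$$\phi=\begin{cases}0,&\hat s\le s_1,\\ d^{-2},&s_1<\hat s\le s_2,\\ \psi:=1-\kappa'/F,&\hat s>s_2.\end{cases}$$

The middle step handles weak signals. A weak signal reaches it far more often than the top step, so the small gain made there pays for the rare large loss made at the top.

**Proposition 4.4.** *Let $N\in\{n,n-p\}$, $s_0\asymp\delta$ and $s_0\ge k/(N-k-1)$. For large $d$ and all $s$, the loss $L=\|\phi\tilde b-b\|^2$ satisfies:*

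- *(i) $\mathbb EL\le s+C(1+s)\,\delta\,e^{-\Lambda_N(s_1)}$;*
- *(ii) $\mathbb EL\le s_0+e^{-cd}/n$;*
- *(iii) $\mathbb EL\le \dfrac k{N-k-1}+\dfrac{e^{-cd}}{n(1+s)}$ if $s\ge2s_0$;*
- *(iv) $\mathbb EL^2\le C\delta^2$.*

### 4.3 The gated data-pooling algorithm

There are two ways to obtain a reduced problem. Projecting out the old inputs works at every signal strength, but uses up $p$ samples. Subtracting the historical prediction keeps all $n$ samples, but adds noise when $s$ is very large. The algorithm interpolates between them.

> **Algorithm 1: Gated data-pooling estimator**
>
> **Input:** the source and target datasets.
>
> 1. Compute $\hat a_S$, $\hat\sigma_S^2$, $\hat\sigma^2$ and the data-pooling coefficients $\hat a$.
> 2. Let the columns of $H$ be an orthonormal basis of the orthogonal complement of the columns of $X_T'$.
> 3. Let $\hat b_1$ be the gated estimator for $(H^\top X_T'',H^\top Y_T)$, with $N=n-p$ and level $\frac k{n-d-1}+\frac p{8n(1+2s_*)}$.
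> 4. If $\log g\le d^{3/4}$, return $(\hat a,\hat b_1)$.
> 5. Let $\hat b_2$ be the gated estimator for $(X_T'',\,Y_T-X_T'\hat a_S)$, with $N=n$ and level $s_*-1/n$.
> 6. Let $\omega$ be $4\log(\hat\sigma_S^2/\hat\sigma^2)/\log g-1$, clipped to $[0,1]$.
> 7. Return $\big(\hat a,\ \omega\hat b_1+(1-\omega)\hat b_2\big)$.

Its cost is that of a fixed number of least-squares fits.

## 5 Transfer gain against both baselines

A longer history makes the historical estimator harder to improve on, which leaves less room for trying out the new inputs. In every dimension, that room eventually runs out.

**Proposition 5.1.** *No safe estimator exists if $m>p+1+4n(1+16s_*)^{n/3}$, even when $\Sigma$ and $\Omega$ are known to be identity matrices.*

Our main result locates the transition. Define

$$\Gamma(s)=\Lambda_n(s)+\sqrt{V(s)\log d},\qquad V(s)=\big(\Lambda_n'(s)\tau_n(s)\big)^2=\frac{ns^2\,(s+f_n(s))}{2(1+s)f_n(s)^2}.$$

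Both $\Lambda_n(s_*)$ and $V(s_*)$ are of order $d$.

**Theorem 5.2.** *Fix $c_0,\epsilon>0$. For all sufficiently large $d$, all $p,k\ge1$ with $p+k=d$, and all $m\ge n\ge d/(1-c_0)$:*

1. *If $\log(m/n)\le\frac12\Gamma(s_*)-\epsilon\sqrt d$, then Algorithm 1 is safe.*
2. *If $\log(m/n)\ge\frac12\Gamma(s_*)+\epsilon\sqrt d$, then no estimator is safe.*

*Along sequences with $k^3=o(nd)$, part 2 holds even when $\Sigma$ and $\Omega$ are known to be identity matrices.*

Only the location of the threshold is asymptotic. The two inequalities in part 1 hold exactly.

Each term has an interpretation. To match the basic estimator, one must start using the new inputs once their strength exceeds $s_*$. Useless inputs look that strong with probability about $e^{-\Lambda_n(s_*)}$. To match the historical estimator, such false alarms must have probability about $(n/m)^2$ or less, which gives the first term. Just above $s_*$, it is enough to use the new inputs with probability about $d^{-1/2}$. The gate can therefore sit $\sqrt{\log d}$ standard deviations higher, which gives the second term.

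For bounded $k$ we have $\Gamma(s_*)=\frac n2\log\frac n{n-d}+\sqrt{d\log d}+o(\sqrt d)$, which is the formula in the abstract. The critical ratio $m/n$ is then $2^{(1+o(1))d/2}$ when $n=2d$, and $e^{(1+o(1))d/4}$ when $n\gg d$.

The transition survives if we tolerate a constant factor.

**Corollary 5.3.** *Fix $K>1$ and require only that $R(\hat\theta)\le K\min\{R(\hat\theta_S),R(\hat\theta_T)\}$ for all parameter values. Then Theorem 5.2 holds with $\frac12\Gamma(s_*)$ replaced by $\Gamma(Ks_*)$, and with level $Ks_*-1/n$ in step 5 of Algorithm 1.*

## 6 Conclusion

We asked whether a linear model can be updated with new inputs so that it is never worse than the model it replaces or a model trained from scratch. It can, up to a source size that is exponential in the dimension and whose exponent we determined to second order. Data-pooling reaches this threshold once its new coefficients are gated.

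**Limitations:**

1. The positive result assumes Gaussian data and independence between the old and new inputs. The impossibility results carry over to every model containing ours.
2. Theorem 5.2 needs $d$ to be large, and the proof gives no practical value for it. The constants in Algorithm 1 were chosen for the proof, and we have not tested it empirically.
3. If $\Omega$ is known and $k^3$ is not $o(nd)$, we do not prove that the threshold is sharp.

## References

- T. B. Armstrong, P. Kline and L. Sun (2023). Adapting to misspecification. arXiv:2305.14265.
- A. J. Baranchik (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* 1.
- P. J. Bickel (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*.
- L. D. Brown and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
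- A. Chen, A. B. Owen and M. Shi (2015). Data enriched linear regression. *Electron. J. Statist.* 9.
- K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.
- D. L. Donoho and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II.
- F. A. Graybill and R. B. Deal (1959). Combining unbiased estimators. *Biometrics* 15.
- G. G. Judge and M. E. Bock (1978). *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*.
- C. G. Khatri and K. R. Shah (1974). Estimation of location parameters from two linear models under normality. *Comm. Statist.* 3.
- J. Kiefer and R. Schwartz (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* 36.
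- O.-R. Kwon and D. Ham (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.
- D. Obst, B. Ghattas, J. Cugliari, G. Oppenheim, S. Claudel and Y. Goude (2021). Transfer learning for linear regression: a statistical test of gain. arXiv:2102.09504.
- S. L. Sclove, C. Morris and R. Radhakrishnan (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* 43.
- L. P. Silvestrin, H. van Zanten, M. Hoogendoorn and G. Koole (2022). Transfer learning across datasets with different input dimensions: an algorithm and analysis for the linear regression case. arXiv:2202.05069.
- X. Zhang, J. Blanchet, S. Ghosh and M. S. Squillante (2022). A class of geometric structures in transfer learning: minimax bounds and optimality. arXiv:2202.11685.

## A Proofs and derivations

Data-pooling and Algorithm 1 are equivariant under rescaling of the labels and under linear changes within each block of inputs. When analysing them we take $\sigma=1$, $\Sigma=I$ and $\Omega=I$. We write $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$.

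The ratio $T=\hat\sigma_S^2/((1+s)\hat\sigma^2)$ has the $F(m-p,n-d)$ distribution. For large $d$, each fixed positive or negative moment of $T$ is bounded, and $\|\log T\|_{L^2}\le C/\sqrt n$.

For $N\in\{n,n-p\}$ we have $N-k\ge c_0n$ and $\Lambda_N'(s)=Ns/(2(1+s)f_N(s))$. Hence, for $s\asymp\delta$,

$$\Lambda_N(s)\asymp d,\qquad\Lambda_N'(s)\asymp n,\qquad|\Lambda_N''(s)|\le Cn/\delta,\qquad\tau_N(s)\asymp\sqrt d/n.\tag{2}$$

### A.1 Proof of Proposition 4.1

Let $P_0$ be the law under which $b=0$, $\sigma=1$, $\Sigma=I$, $a\sim\mathcal N(0,tI)$, and $\Omega$ is drawn independently from any prior. The new inputs are then independent of $a$ and of the other data. So the posterior covariance of $a$ is $(S+I/t)^{-1}$, where $S$ is the Gram matrix of all $m+n$ rows of old inputs. Its expected trace increases to $p/(m+n-p-1)$ as $t\to\infty$.

The difference between $p/(m-p-1)$ and this limit is less than $\Delta:=pn/(m-p-1)^2$. We can therefore fix $t$ so large that every safe estimator satisfies

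$$\mathbb E_0\|\hat b\|_\Omega^2\le\Delta.\tag{3}$$

For data-pooling, write $X=X_T''$. Minimizing over $b$ first gives $\hat b=(X^\top X)^{-1}X^\top(Y_T-X_T'\hat a)$. Given the designs, $\hat a$ and the weights depend on the target noise $w$ only through its projection orthogonal to the columns of $X$. Thus $(X^\top X)^{-1}X^\top w$ is a centered summand of $\hat b$ that is conditionally independent of the rest. It follows that $\mathbb E\|\hat b\|^2\ge k/(n-k-1)>k/n$ for every $a$. Comparison with (3) proves the claim. $\square$

### A.2 Proof of Proposition 4.2

Given the designs, $\hat a_S$ and the old block $\hat a_T$ of $\hat\theta_T$ are Gaussian with mean $a$, independent of each other and of $T$. Diagonalize their covariances simultaneously as $\sum_ix_ie_ie_i^\top$ and $\sum_iy_ie_ie_i^\top$, where the $e_i$ form a basis of unit vectors.

In this basis, coordinate $i$ of $\hat a$ averages those of $\hat a_S$ and $\hat a_T$, with weight $Tx_i/(Tx_i+y_i)$ on the latter. Given $T$, the coordinate errors are independent and centered, with variances

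$$\frac{x_iy_i}{x_i+y_i}+\frac{x_i^2y_i^2(T-1)^2}{(x_i+y_i)(Tx_i+y_i)^2}\le\frac{x_iy_i}{x_i+y_i}+\frac{\min(x_i,y_i)^2}{x_i+y_i}\cdot\frac{(T-1)^2}{\min(T,1)^2}.$$

The last factor has mean at most $1/2$ for large $d$. The expected variance is thus at most $x_i-x_i^2/(2(x_i+y_i))$, and the same holds with $x_i$ and $y_i$ exchanged.

Put $\bar x=\mathbb E\sum x_i=(1+s)p/(m-p-1)$ and $\bar y=\mathbb E\sum y_i=p/(n-d-1)$. By Cauchy–Schwarz,

$$\mathbb E\|\hat a-a\|^2\le\min\Big\{\bar x-\frac{\bar x^2}{2(\bar x+\bar y)},\ \bar y-\frac{\bar y^2}{2(\bar x+\bar y)}\Big\}.$$

The first saving increases with $\bar x$, and $p/m\le\min(\bar x,\bar y)$. So it is at least $(p/m)^2/(4\bar y)\ge c/(ng^2)$. Since $\bar x\le(1+s)\bar y$, the second saving is at least $p/(4n(1+s))$. $\square$

### A.3 Proof of Proposition 4.3

Rotate $b$ onto the first axis, let $W$ be the squared norm of the first column of $X$, and let $Q=(X^\top X)^{-1}$. Given $X$, we have $Z=Q^{-1/2}\tilde b\sim\mathcal N(\mu,I)$, with $\|\mu\|^2=sW$ and $\mu^\top Q\mu=s$. The residual sum of squares is an independent $\chi^2_{N-k}$ variable.

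We use the following identities (Judge and Bock, 1978), in which the chi-square variables have noncentrality $\|\mu\|^2$:

$$\mathbb E[G(\|Z\|^2)Z]=\mu\,\mathbb EG(\chi^2_{k+2}),\qquad\mathbb E[G(\|Z\|^2)ZZ^\top]=I\,\mathbb EG(\chi^2_{k+2})+\mu\mu^\top\mathbb EG(\chi^2_{k+4}).$$

With $\alpha_j=\mathbb E\phi(B_j)$, $\gamma_j=\mathbb E\phi(B_j)^2$ and $J\mid X\sim\mathrm{Poisson}(sW/2)$, they give

$$\mathbb E\|\phi\tilde b-b\|^2-s=\mathbb E[\gamma_{J+1}\operatorname{tr}Q+s\gamma_{J+2}-2s\alpha_{J+1}].$$

Block inversion gives $\mathbb E[\operatorname{tr}Q\mid W]=\kappa+(1+\kappa)/W$. Given $J$, the variable $(1+s)W$ is $\chi^2_{N+2J}$, so $\mathbb E[1/W\mid J]=(1+s)/(N+2J-2)$. The law of $J$ is negative binomial, and the ratio of its consecutive probabilities gives

$$s\,\mathbb EG(J+1)=(1+s)\,\mathbb E[u_JG(J)].\tag{4}$$

Write $\kappa=(1+s)\kappa-s\kappa$ and apply (4) to the three terms with a factor $s$. We obtain

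$$\frac{\mathbb E\|\phi\tilde b-b\|^2-s}{1+s}=\mathbb E\Big[\Big(\kappa+u_J+\frac{1+\kappa}{N+2J-2}\Big)\gamma_{J+1}-\kappa u_J\gamma_J-2u_J\alpha_J\Big].$$

The inner bracket equals $\lambda_J\beta_J$, and $\beta_j\gamma_{j+1}=\mathbb E[B_j\phi(B_j)^2]$. This is (1). $\square$

### A.4 Proof of Proposition 4.4

**Tails of $\hat s$.** Let $A=\|X\tilde b\|^2$ and $D=\|y\|^2-A$. Then $\hat s>x$ exactly when $M=A-f_N(x)D>0$, and the probability of this event increases with $s$. The cumulant generating function of $M$ is

$$\mathcal K(t)=-\tfrac k2\log(1-2t)-\tfrac N2\log\Big(1-\frac{2st}{1-2t}\Big)-\tfrac{N-k}2\log\big(1+2tf_N(x)\big).$$

For $s,x\asymp\delta$, it is analytic and bounded by $Cd$ on a fixed complex disc. So its second and third derivatives are $O(d)$ on a smaller disc. Also $\mathcal K'(0)=N(s-x)$.

Write $\tau=\tau_N(s)$ and take $x=s\pm z\tau$ with $0\le z\le2\sqrt{\log d}$. Then $\mathcal K''(0)=N^2\tau^2(1+O(z/\sqrt d))$. Chernoff's bound at $t=\pm z/(N\tau)$ gives

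$$P(|\hat s-s|\ge z\tau)\le Ce^{-z^2/2}.\tag{5}$$

The characteristic function of the standardized $M$ is $\exp(-t^2/2+O(|t|^3/\sqrt d))$ for $|t|\le c\sqrt d$. By Esseen's smoothing inequality (Feller, 1971, XVI.3), its distribution function is within $C/\sqrt d$ of the normal one, $\Phi$. Hence

$$P(\hat s>s+z\tau)\ge1-\Phi(z)-C\log d/\sqrt d.\tag{6}$$

Now fix $\zeta>0$, and let $s'=(1+\zeta)s_0$ and $x=s_2$. At $s=s'$, a small constant $t>0$ gives $\mathcal K(-t)\le-tN(s'-s_2)+Ct^2d\le-cd$. Raising $s$ above $s'$ multiplies $e^{\mathcal K(-t)}$ by at most

$$(1+c(s-s'))^{-N/2}\le(1+cN(s-s')/8)^{-4}\le(Cd/(ns))^4.$$

Therefore, with $c$ depending on $\zeta$,

$$P(\hat s\le s_2)\le e^{-cd}(ns)^{-4}\qquad\text{for all }s\ge(1+\zeta)s_0.\tag{7}$$

**The three steps.** We have $B=\frac kN+\frac{N-k}N\frac{\hat s}{1+\hat s}$. Let $r_1<r_2$ be the values of $B$ at $s_1$ and $s_2$. Then $r_1\asymp r_1-k/N\asymp\delta$ and $h:=r_2-r_1\asymp d^{1/4}/n$.

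On the bottom step $\ell_j=0$. On the middle step, since $u_j\ge2/N$ for $j\ge1$,

$$\ell_0\le C\delta d^{-4},\qquad \ell_j\le C\delta d^{-4}-4d^{-2}/N\le-d^{-2}/n\quad(j\ge1).\tag{8}$$

On the top step $F\ge f_N(s_0)$. Since $\kappa\le s_0$, $k\le Ns_0$ and $\kappa'\le k/(N-k)$, we get $1/2\le\psi\le1$ and $\kappa(1-\psi)\le k/N\le1-c_0$. Moreover $\kappa'=k/(N-k)+O(1/n)$, so

$$\psi B=(1+\kappa')B-\kappa'=u_j+(1+\kappa')(B-\beta_j)+O(1/n).$$

Insert this and $\lambda_j=1+\kappa+O(1/n)$ in $\ell_j/\psi=\lambda_j\psi B-\kappa\psi u_j-2u_j$. The coefficient of $u_j$ becomes $\kappa(1-\psi)-1\le-c_0$. Hence, for all $j\ge0$,

$$\ell_j(B)\le-\tfrac{c_0}2u_j+C(B-\beta_j)_++C/n\qquad\text{when }B>r_2.\tag{9}$$

**Part (i).** For $j=0$, Chernoff's bound with $1-2t=k/(Nr_1)$ gives

$$\mathbb E\ell_0(B_0)\le C\,\mathbb E[B_0\mathbf 1_{B_0>r_1}]=C\tfrac kN\,P\big(\chi^2_{k+2}>f_N(s_1)\chi^2_{N-k}\big)\le Cr_1e^{-\Lambda_N(s_1)}.$$

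By (1), it remains to show that $\mathbb E\ell_j(B_j)\le0$ for $j\ge1$. Fix a small constant $\zeta>0$. For $B\ge\max\{r_1,(1+\zeta)\beta_j\}$ and large $d$, the logarithmic derivative of the density of $B_j$ is

$$\frac{(N+2j)(\beta_j-B)+4B-2}{2B(1-B)}\le-\frac{\zeta N}8.\tag{10}$$

*Case $(1+\zeta)\beta_j\le r_1$.* Let $q=P(r_1<B_j\le r_2)$. By (10), shifting this interval to the right by $ih$ leaves probability at most $qe^{-\zeta Nhi/8}$. Since $\ell_j\le CB$, the top step contributes at most

$$Cq\sum_{i\ge1}(r_2+ih)e^{-\zeta Nhi/8}\le Cq\,\delta\, e^{-cd^{1/4}}.$$

By (8) the middle step contributes at most $-qd^{-2}/n$, so the total is negative.

*Case $(1+\zeta)\beta_j>r_1$.* Since $k/N\le(1-c)r_1$, for small $\zeta$ we have $u_j\ge\beta_j-k/N\ge c\beta_j$ and $\beta_j\ge c\delta$, with $c$ independent of $\zeta$. Let $x=\max\{r_2,(1+\zeta)\beta_j\}$. By (10), the mean overshoot of $B_j$ above $x$ is at most $8/(\zeta N)$. Thus

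$$\mathbb E[(B_j-\beta_j)_+\mid B_j>r_2]\le\zeta\beta_j+h+\frac8{\zeta N}.$$

For small $\zeta$ and then large $d$, (9) shows that the top step contributes a negative amount. By (8), so does the middle step.

**Part (iii).** We prove it for $s\ge(1+\zeta)s_0$, with any fixed $\zeta>0$. First, $\psi\tilde b$ has error at most $k/(N-k-1)$, the error of $\tilde b$. This is Baranchik's result, which we check from (1). It is trivial for $k\le4$. For $k\ge5$, put $x=\kappa'/F$ and $\nu=N-k$. Replacing $\phi=1$ by $\psi$ changes $\mathbb E\ell_j(B_j)$ by at most

$$\mathbb E\big[\lambda_j(x^2-2x)B_j+2(1+\kappa)u_jx\big]=\frac{(1+\kappa)\kappa'\nu\,[\kappa'(\nu+2)-2(k-2)]}{(N+2j-2)(k+2j-2)}\le0.$$

Next, $\phi=\psi$ unless $\hat s\le s_2$. Since $0\le\phi\le1$,

$$\sqrt L\le\|\tilde b-b\|+(1-\phi)\sqrt s,\qquad\text{where }\|\tilde b-b\|^2\sim\chi_k^2/\chi^2_{N-k+1}.\tag{11}$$

Thus $\|L\|_{L^2}\le Cs$. By (7) and Cauchy–Schwarz, the event $\hat s\le s_2$ contributes at most $Cse^{-cd}(ns)^{-2}$ to $\mathbb EL$. As $ns\ge c(1+s)$, (iii) follows.

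**Part (iv).** For $s\le2s_0$, use (11). For larger $s$, we have $\mathbb E(1-\phi)^4\le P(\hat s\le s_2)+\kappa'^2\,\mathbb EF^{-2}$, where the last term is absent if $k\le4$. If $k\ge5$,

$$\mathbb EA^{-2}=\mathbb E\frac1{(k+2J-2)(k+2J-4)}\le\mathbb E\frac1{(J+1)(J+2)}\le\mathbb E\frac4{(sW)^2}\le\frac C{(ns)^2}.$$

Hence $\mathbb EF^{-2}\le C/s^2$. Since $\kappa'\le C\delta$, (7) and (11) give (iv).

**Part (ii).** For $s\le s_0$ it follows from (i) and (2). Let $s_0\le s\le2s_0$ and $\Pi=P(\hat s>s_2)$. By monotonicity and (6),

$$\Pi\ge1-\Phi(z_d)-C\log d/\sqrt d\ge(\log d)^2/\sqrt d.$$

By (4), $\mathbb Eu_J=s/(1+s)$. Since $J$ has mean and variance $O(d)$, both $\operatorname{Var}u_J$ and $\mathbb E(B-\beta_J)^2$ are $O(\delta^2/d)$. Now (1), (8), (9) and Cauchy–Schwarz give

$$\mathbb EL\le s-c\delta\Pi+C\delta\sqrt{\Pi/d}+C\delta/d\le s-c_1\delta\Pi$$

for a constant $c_1>0$. If $s-s_0\le\delta\log d/\sqrt d$, this is at most $s_0$. Otherwise $\Pi\ge1/2$ by (5), and the bound is at most $s_0$ as long as $s\le s_0+c_1\delta/2$. All remaining $s$ exceed $(1+\zeta)s_0$ for a constant $\zeta>0$, and are covered by the proof of (iii). $\square$

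### A.5 Proof of Proposition 5.1

Given $s>0$, put $\rho^2=s/(1+s)$ and take any prior on $(\Omega,b)$ with $\|b\|_\Omega=\rho$. Let $P_1$ be the resulting law with $\sigma^2=1-\rho^2$, and with $\Sigma$ and $a$ as in A.1. Let $P_0$ use the same prior on $\Omega$. A safe estimator satisfies (3) and

$$\mathbb E_1\|\hat b-b\|_\Omega^2\le(1-\rho^2)s_*=\rho^2s_*/s.\tag{12}$$

Write $X=X_T''$ and $y=Y_T-X_T'a$. The source noise has variance one under both laws. So $a$, $X_T'$ and the source data have the same joint distribution under both, and are independent of $(\Omega,b,X,y)$. The distribution of $X$ is also the same. Only the distribution of $y$ given $X$ differs.

Now take $\Omega=I$, a fixed $b$, $s=16s_*$, and $\mathcal A=\{\|\hat b\|>\rho/2\}$. Markov's inequality gives $P_1(\mathcal A)\ge3/4$ and $P_0(\mathcal A)\le4\Delta/\rho^2$. The Kullback–Leibler divergence between the two laws of $(X,y)$ is $\frac n2\log(1+s)$. By data processing,

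$$\tfrac34\log\frac1{P_0(\mathcal A)}-\log2\le\tfrac n2\log(1+s).$$

Hence $(m-p-1)^2\le16\,pn\rho^{-2}(1+s)^{2n/3}$. Finally, $\rho^{-2}\le n/d\le n/p$. $\square$

### A.6 Proof of Theorem 5.2, part 1

If $s\ge s_*$, then $R(\hat\theta_S)\ge R(\hat\theta_T)$. By Proposition 4.2, it is therefore enough to prove two statements:

- (T) $R(\hat\theta)\le s_*$ for all $s$.
- (S) $\mathbb E\|\hat b-b\|^2\le s+o(1/(ng^2))$ for $s\le s_*$.

Both levels in Algorithm 1 satisfy the assumptions of Proposition 4.4. Let $L_i=\|\hat b_i-b\|^2$. Combine Proposition 4.2 with (ii) when $s\le2s_*$, and with (iii) otherwise. For all $s$, this gives

$$\mathbb E\|\hat a-a\|^2+\mathbb EL_1\le s_*-\frac1{9n(1+s)}.\tag{13}$$

If $\log g\le d^{3/4}$, then (13) is (T), and (S) follows from (i) and (2).

Assume now that $\log g>d^{3/4}$, so that $g$ exceeds every fixed power of $d$. Given the source data, $Y_T-X_T'\hat a_S$ is $X_T''b$ plus independent Gaussian noise of variance $v=1+\|\hat a_S-a\|^2$. Thus $L_2/v$ is conditionally distributed as the loss in Proposition 4.4 at strength $s/v$. We also have

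$$\|v-1\|_{L^2}\le C(1+s)\delta/g,\qquad\|\hat b-b\|^2\le\omega L_1+(1-\omega)L_2 .$$

*Proof of (S).* For the gate of $\hat b_2$, (2) gives $\Lambda_n(s_1)=\Gamma(s_*)-o(\sqrt d)\ge2\log g+\epsilon\sqrt d$. By (i),

$$\mathbb EL_2\le s+C\delta e^{-\epsilon\sqrt d}g^{-2}.$$

The event $\omega>0$ requires $T>cg^{1/4}$, which has probability at most $Cg^{-6}$. By (iv), $\mathbb E[\omega L_1]\le C\delta g^{-3}$. Both remainders are $o(1/(ng^2))$.

*Proof of (T) when $1+s\le g^{3/4}$.* Here $\mathbb E\|\hat a-a\|^2$ and $\|v-1\|_{L^2}$ are $o(1/n)$. By (ii), both $\mathbb EL_1$ and $\mathbb EL_2$ are at most $s_*-1/(2n)$. Let $\omega_0$ be the value of $\omega$ at $T=1$. Then $\|\omega-\omega_0\|_{L^2}\le Cn^{-1/2}d^{-3/4}$. By (iv), replacing $\omega$ by the constant $\omega_0$ changes $\mathbb E[\omega L_1+(1-\omega)L_2]$ by at most $C\delta n^{-1/2}d^{-3/4}=o(1/n)$. So (T) holds.

*Proof of (T) when $1+s>g^{3/4}$.* The event $\omega<1$ requires $T<(1+s)^{-1/3}$, which has probability at most $C(1+s)^{-6}$. By (iv), $\|L_2\|_{L^2}\le C\delta(1+s)$. Therefore

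$$\mathbb E[(1-\omega)L_2]\le\frac{C\delta}{(1+s)^{2}}=o\Big(\frac1{n(1+s)}\Big),$$

which the margin in (13) absorbs. $\square$

### A.7 Proof of Theorem 5.2, part 2

Suppose that a safe estimator exists. Fix a small $\epsilon'>0$, and use the construction of A.5 with $s=(1+\eta)s_*$, where $\eta=\epsilon'/\sqrt d$.

**The prior.** Draw $\xi\in\mathbb R^k$ with density proportional to $(1+\|\xi\|^2)^{-n/2}$, and set

$$\Omega=(I+\xi\xi^\top)^{-1},\qquad b=\rho\,\xi/\|\xi\|_\Omega .$$

The prior density cancels the determinant in the density of $X$. So the joint density of $(\xi,X)$ is proportional to $\exp(-\frac12\operatorname{tr}X^\top X-\frac12\|X\xi\|^2)$. Given $X$, the direction $U=Xb/\|Xb\|$ is therefore uniform on the unit sphere of the column space of $X$. Also $\|\xi\|^2\sim\chi^2_k/\chi^2_{n-k}$, so Chernoff's bound gives

$$P(\|\xi\|^2>d)\le2^{k/2}(1+d/2)^{-(n-k)/2}\le e^{-cn\log d}.$$

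**A test.** Let $\mathcal A=\{\|\hat b\|>\eta\rho/8\}$. Since $\Omega\preceq I$, outside $\mathcal A$ we have $\|\hat b-b\|_\Omega^2\ge\rho^2(1-\eta/4)$. Also $\Omega\succeq I/(1+\|\xi\|^2)$ and $\Delta\le C\delta/g^2$. Hence (12) and (3) give

$$P_1(\mathcal A)\ge\frac\eta4,\qquad P_0(\mathcal A)\le e^{-cn\log d}+\frac{Cd}{\eta^2g^2}.\tag{14}$$

**Typical events.** Compute $\hat s$ from $(X,y)$ with $N=n$. Put $s^+=s+(\sqrt{\log d}+\epsilon')\tau_n(s)$ and

$$\mathcal E=\big\{0\le\hat s\le s^+,\ \big|\|y\|^2-n\big|\le\sqrt n\log d\big\},\qquad\mathcal F=\big\{\big|\|Xb\|-\rho\sqrt n\big|\le\sqrt d\big\}.$$

Under $P_1$, both $\|y\|^2$ and $\|Xb\|^2/\rho^2$ are $\chi^2_n$, and $\hat s$ has its law from the reduced problem. By (5) and standard chi-square bounds,

$$P_1(\mathcal E^c\cup\mathcal F^c)\le Cd^{-1/2}e^{-\epsilon'\sqrt{\log d}}+C/d=o(\eta).\tag{15}$$

**The likelihood ratio.** Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$, where $\sigma^2=1-\rho^2\ge c$. Cover the interval in $\mathcal F$ by a grid of $O(\sqrt d)$ points that has spacing at most $\sigma$ and contains both endpoints. As a function of $r$, $\varphi_\sigma(y-rU)$ is a Gaussian curve of width $\sigma$. Given $X$, the $P_1$-density of $y$ restricted to $\mathcal F$ therefore satisfies

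$$\mathbb E_1\big[\mathbf 1_{\mathcal F}\,\varphi_\sigma(y-Xb)\mid X\big]\le e^{1/8}\sum_{r\in\text{grid}}\mathbb E_U\,\varphi_\sigma(y-rU).\tag{16}$$

Let $x_1$ and $x_2$ be the norms of the projections of $y$ on the column space of $X$ and on its complement. Each term of the sum is a probability density that is invariant under rotations of these two spaces. So is the $P_0$-density $\varphi_1$. Their ratio is thus the ratio of the corresponding densities of $(x_1,x_2)$.

The chi density with $j$ degrees of freedom is

$$q_j(x)=q_j(\sqrt j)\,(x/\sqrt j)^{j-1}e^{-(x^2-j)/2}.$$

By Stirling's formula, $q_j(\sqrt j)\ge c$ and $\sup q_j\le C$ uniformly in $j$. Noncentral chi densities are mixtures of these, so they are also bounded by $C$. Under each term of the sum in (16), $x_1/\sigma$ and $x_2/\sigma$ are independent, possibly noncentral, chi variables. The ratio of (16) to $\varphi_1(y)$ is therefore at most

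$$\frac{C\sqrt d}{q_k(x_1)q_{n-k}(x_2)}\le\frac{C\sqrt d\,x_1x_2}{\sqrt{k(n-k)}}\exp\Big\{\Lambda_n(\hat s)+\tfrac12\Big(\|y\|^2-n-n\log\frac{\|y\|^2}n\Big)\Big\}.$$

Here we substituted $x_1^2=\|y\|^2\frac{k+n\hat s}{n(1+\hat s)}$ and $x_2^2=\|y\|^2\frac{n-k}{n(1+\hat s)}$.

On $\mathcal E$, the prefactor is at most $Cd$ and the last bracket is at most $C\log^2d$. Since $\Lambda_n$ increases on $[0,\infty)$,

$$P_1(\mathcal A\cap\mathcal E\cap\mathcal F)\le e^{\Lambda_n(s^+)+C\log^2d}\,P_0(\mathcal A).\tag{17}$$

By (2), $\Lambda_n(s^+)\le\Gamma(s_*)+C\epsilon'\sqrt d+o(\sqrt d)$, which is $O(d)$. The term $e^{-cn\log d}$ in (14) is thus negligible in (17). Combining (14), (15) and (17) yields

$$2\log g\le\Gamma(s_*)+C\epsilon'\sqrt d+o(\sqrt d).$$

For small $\epsilon'$, this contradicts the assumption of part 2.

**Known covariances.** Take instead $\Omega=I$ and $b$ uniform on the sphere of radius $\rho$. Given $X$, the vector $U$ is the direction of a centered Gaussian vector with covariance $XX^\top$. Its density relative to the uniform law on the sphere of the column space is at most the $k$-th power of the condition number of $X$.

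With probability at least $1-2e^{-x^2/2}$, all singular values of $X$ lie within $\sqrt k+x$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). Add this event, with $x=\sqrt{2\log d}$, to $\mathcal E$. If $k^3=o(nd)$, the exponent in (17) grows by $O(k(\sqrt k+\sqrt{\log d})/\sqrt n)=o(\sqrt d)$. The rest of the proof is unchanged. $\square$

### A.8 Proof of Corollary 5.3

For the positive part, the tolerance adds a margin of at least $(K-1)p/m\ge c/(ng)$ against the historical estimator. So it suffices to prove (T) with $Ks_*$, and (S) with remainder $o(1/(ng))$. The gate of $\hat b_2$ now has

$$\Lambda_n(s_1)=\Gamma(Ks_*)-o(\sqrt d)\ge\log g+\epsilon\sqrt d/2.$$

With this change, A.6 proves both statements.

For the negative part, (3) holds with $\Delta=Kp/(m-p-1)\le C\delta/g$, and (12) holds with $Ks_*$. Apply A.7 with $s=(1+\eta)Ks_*$. Then $g$ replaces $g^2$ in (14), and we obtain $\log g\le\Gamma(Ks_*)+C\epsilon'\sqrt d+o(\sqrt d)$. $\square$
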